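\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the sharp RIC bound for generalized orthogonal matching pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized orthogonal matching pursuit (gOMP) reconstructs a sparse signal by choosing $N$ columns of the sensing matrix $A$ at a time. Chen and Ge, and also Wen, Zhou, Li and Tang, proved that it recovers every $K$-sparse $x$ from $y=Ax$ when the restricted isometry constant (RIC) obeys
\[
\delta_{NK+1}<\frac{1}{\sqrt{K/N+1}}.
\]
Both proofs rest on a quadratic identity of Mo with specially tuned parameters. This paper derives the theorem from one triangle inequality and the Cauchy--Schwarz inequality in $\R^2$. A single reflection gives the example showing that an iteration can fail at the threshold. In the noise case, the same argument recovers the support under a magnitude condition weaker than that of Chen and Ge by a factor $\sqrt K$.
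\end{abstract}

\section{Introduction}

In compressive sensing one observes
\[
y=Ax+e,
\]
where $A\in\R^{m\times n}$ is known and $e\in\R^m$ is noise, and one wants to find $x\in\R^n$. The signal $x$ is assumed to be $K$-sparse: its support $T=\supp(x)$ has at most $K$ elements. Recovery guarantees are often stated through the restricted isometry constant $\delta_p$ of Cand\`es and Tao \cite{CT}. This is the least number such that
\begin{equation}\label{rip}
(1-\delta_p)\|v\|_2^2\leq\|Av\|_2^2\leq(1+\delta_p)\|v\|_2^2
\qquad\text{for all $p$-sparse } v\in\R^n.
\end{equation}

Orthogonal matching pursuit (OMP) builds an estimate of $T$ one index at a time. For $e=0$, Davenport and Wakin \cite{DW} showed that it finds $x$ in $K$ iterations if $\delta_{K+1}<1/(3\sqrt K)$. Among the later improvements is the bound $1/(\sqrt K+1)$ of Mo and Shen \cite{MS}. Mo \cite{Mo} reached the sharp bound $1/\sqrt{K+1}$, and Wen, Zhou, Wang, Tang and Mo \cite{WZWTM} carried it over to noisy measurements.

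The gOMP algorithm of Wang, Kwon and Shim \cite{WKS} takes $N$ indices at a time. They proved exact recovery for $\delta_{NK}<1/(\sqrt{K/N}+3)$, and Satpathi, Das and Chakraborty \cite{SDC} proved it for $\delta_{NK+1}<1/(\sqrt{K/N}+1)$. The condition
\begin{equation}\label{cond}
\delta_{NK+1}<\frac{1}{\sqrt{K/N+1}}
\end{equation}
is due to Chen and Ge \cite[Theorem 3.3]{CG} and to Wen, Zhou, Li and Tang \cite[Theorem 3]{WZLT}. Chen and Ge also showed that the first iteration may miss $T$ when equality holds in \eqref{cond}.

The earlier proofs of this result that I know all follow \cite{Mo}. They introduce the parameter
\[
t=-\frac{\sqrt{K/N+1}-1}{\sqrt{K/N}}
\]
(or its analogue for the part of $T$ not yet found) and a scaled sign vector $w$ on the competing indices. They then expand $\|A(u+w)\|_2^2-\|A(t^2u-w)\|_2^2$, where $u$ represents the residual, and bound each square by \eqref{rip}. In \cite{WZLT} this is done for a projected matrix, which needs its own restricted isometry lemma.

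The purpose of this paper is to give a simpler proof. Let $h$ be the current error. The gOMP ranks the entries of $g=A'Ah$, and \eqref{rip} says that $g$ is within $\delta_{NK+1}\|h\|_2$ of $h$ on the coordinates involved. If an iteration finds no new index of $T$, a three-line estimate shows that this distance is at least $\|h\|_2/\sqrt{K/N+1}$, which contradicts \eqref{cond}. The proof uses no auxiliary parameter, sign vector, quadratic identity or projected matrix, and it treats all iterations alike. It assumes neither $N\leq K$ nor that the columns of $A$ have unit norm.

Table 1 gives the algorithm. Ties may be broken in any way, and $\varepsilon=0$ in the noiseless case.\footnote{Up to $K$ iterations are allowed, as in \cite{WZLT} and in the proofs of \cite{CG}. The cap $\min\{K,m/K\}$ printed in the table of \cite{CG} cannot be intended, since it would prevent recovery for $A=I_4$, $K=3$, $N=1$.}

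\begin{center}
TABLE 1\\
The gOMP algorithm\\[4pt]
\begin{tabular}{lp{0.72\textwidth}}
\hline
\textbf{Input} & $y$, $A$, positive integers $K$ and $N\leq n$, a tolerance $\varepsilon\geq0$.\\
\textbf{Initialize} & $k=0$, $\Lambda^0=\varnothing$, $x^0=0$, $r^0=y$.\\
\hline
\textbf{While} & $\|r^k\|_2>\varepsilon$ and $k<K$:\\
& let $T^{k+1}$ index $N$ entries of $A'r^k$ of largest magnitude;\\
& put $\Lambda^{k+1}=\Lambda^k\cup T^{k+1}$;\\
& let $x^{k+1}$ minimize $\|y-Au\|_2$ subject to $\supp(u)\subseteq\Lambda^{k+1}$;\\
& put $r^{k+1}=y-Ax^{k+1}$ and increase $k$ by one.\\
\textbf{Output} & $\hat x=x^k$ and $\Lambda^k$.\\
\hline
\end{tabular}
\end{center}

Section \ref{s2} fixes notation and proves two lemmas. Section \ref{s3} treats exact recovery, sharpness and noise, in that order.

\section{Notations and preliminaries}\label{s2}

The transpose of $A$ is $A'$. For an index set $S$, the subvector $v_S$ and the submatrix $A_S$ consist of the entries of $v$ and the columns of $A$ indexed by $S$, and $\mathbf 1_S\in\R^n$ is the indicator vector of $S$. Iteration $k+1$ \emph{succeeds} if $T^{k+1}$ contains an index of $T\setminus\Lambda^k$, and \emph{fails} otherwise. The normal equations for $x^k$ read
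\begin{equation}\label{normal}
(A'r^k)_{\Lambda^k}=0.
\end{equation}

The first lemma is a standard restatement of \eqref{rip}; compare \cite[Lemma 4.1]{DW}.

\begin{lem}\label{lem1}
Let $h\in\R^n$ and $e\in\R^m$. If $\supp(h)\subseteq S$ and $|S|\leq p$, then
\[
\|(h-A'Ah)_S\|_2\leq\delta_p\|h\|_2
\qquad\text{and}\qquad
\|(A'e)_S\|_2\leq\sqrt{1+\delta_p}\,\|e\|_2 .
\]
\end{lem}

\begin{proof}
By \eqref{rip}, the symmetric matrix $A_S'A_S$ has its eigenvalues in $[1-\delta_p,1+\delta_p]$. So $I-A_S'A_S$ and $A_S'$ have operator norms at most $\delta_p$ and $\sqrt{1+\delta_p}$. Apply them to $h_S$ and $e$, respectively.
\end{proof}

The second lemma produces the constant in \eqref{cond}. It holds for every matrix $A$, with or without noise.

\begin{lem}\label{lem2}
Let $h=x-x^k$, $g=A'r^k$ and $s=|T\setminus\Lambda^k|$. If iteration $k+1$ fails, then
\[
\|h\|_2\leq\sqrt{s/N+1}\;\|(h-g)_{T\cup\Lambda^{k+1}}\|_2 .
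\]
\end{lem}

\begin{proof}
Since the iteration fails, $T\cup\Lambda^{k+1}$ is the disjoint union of $U=T\cup\Lambda^k$ and $W=T^{k+1}\setminus\Lambda^k$. Let $\alpha=\min_{i\in T^{k+1}}|g_i|$. The $s$ indices of $T\setminus\Lambda^k$ were not selected, so $|g_i|\leq\alpha$ for each of them. As $g$ vanishes on $\Lambda^k$ by \eqref{normal},
\[
\|g_U\|_2\leq\sqrt s\,\alpha,
\qquad
\|g_W\|_2=\|g_{T^{k+1}}\|_2\geq\sqrt N\,\alpha .
\]
The vector $h$ is supported in $U$, so $(h-g)_W=-g_W$. Therefore
\begin{align*}
\|h\|_2&\leq\|(h-g)_U\|_2+\|g_U\|_2\\
&\leq\|(h-g)_U\|_2+\sqrt{s/N}\,\|(h-g)_W\|_2\\
&\leq\sqrt{s/N+1}\;\|(h-g)_{U\cup W}\|_2 ,
\end{align*}
where the last step is the Cauchy--Schwarz inequality in $\R^2$.
\end{proof}

\begin{rem}
Each ingredient has been used before. Davenport and Wakin \cite{DW} analyze OMP by comparing the correlations with the sparse vector behind the residual. Satpathi, Das and Chakraborty \cite[Theorem 2]{SDC} compare $\|g_U\|_2$ with $\|g_W\|_2$, but they apply \eqref{rip} to the two blocks separately and so obtain the constant $\sqrt{K/N}+1$; see also Maleh \cite{Ma}. Joining two disjoint blocks before applying \eqref{rip} is a step in Foucart's analysis of hard thresholding pursuit \cite{Fo}, where the weights are equal and the factor is $\sqrt2$. The observation made here is that this step, with weights $1$ and $\sqrt{s/N}$, already gives the sharp constant for the gOMP.
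\end{rem}

\section{Main results}\label{s3}

Throughout this section $\delta$ stands for $\delta_{NK+1}$.

\subsection{Noiseless case}

\begin{thm}\label{main}
Let $A$ satisfy \eqref{cond}, let $x$ be $K$-sparse and let $y=Ax$. Then every iteration performed by the gOMP succeeds, and the algorithm returns $\hat x=x$ after at most $K$ iterations.
\end{thm}

\begin{proof}
Suppose that the first $k\geq0$ iterations have succeeded and that $T\not\subseteq\Lambda^k$. Each of them added at least one new index of $T$ and at most $N-1$ indices outside $T$. Hence $k\leq K-1$ and
\begin{equation}\label{count}
|T\cup\Lambda^k|+N\leq K+(N-1)(K-1)+N=NK+1 .
\end{equation}
The vector $h=x-x^k$ is supported in $T\cup\Lambda^k$, and it is nonzero because it agrees with $x$ on $T\setminus\Lambda^k$. Since $\delta<1$, it follows that $r^k=Ah\neq0$, so iteration $k+1$ is performed. By \eqref{count}, $|T\cup\Lambda^{k+1}|\leq NK+1$. If the iteration failed, Lemma \ref{lem2}, Lemma \ref{lem1} and \eqref{cond} would give
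\[
\|h\|_2\leq\sqrt{K/N+1}\;\|(h-A'Ah)_{T\cup\Lambda^{k+1}}\|_2
\leq\sqrt{K/N+1}\;\delta\,\|h\|_2<\|h\|_2 .
\]
So it succeeds.

By induction, $T\subseteq\Lambda^k$ for some $k\leq K$. Then $x$ is admissible in the least squares problem for $x^k$, so $r^k=A(x-x^k)=0$ and the algorithm stops. As $x-x^k$ is $NK$-sparse and $\delta<1$, this forces $x^k=x$.
\end{proof}

\begin{rem}
Theorem \ref{main} contains \cite[Theorem 3.3]{CG}, and for $N=1$ it is the theorem of Mo \cite{Mo}. At $k=0$ the set $T\cup\Lambda^1$ has at most $K+N$ elements. The same lines therefore show that, for $x\neq0$, the first iteration succeeds whenever $\delta_{K+N}<1/\sqrt{K/N+1}$. This is \cite[Theorem 3.1]{CG}.
\end{rem}

The next statement is the sharpness result \cite[Theorem 3.4]{CG}. Its proof takes a pair of vectors for which Lemma \ref{lem2} is an equality and fits a matrix to them.

\begin{thm}\label{sharp}
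For all positive integers $K$ and $N$ there are a matrix $A$ with $\delta_{NK+1}=1/\sqrt{K/N+1}$ and a $K$-sparse signal $x$ such that, for $y=Ax$, the first iteration of the gOMP fails under some way of breaking ties.
\end{thm}

\begin{proof}
Let $\rho=1/\sqrt{K/N+1}$ and $n=NK+1\geq K+N$. Take disjoint sets $T,W\subseteq\{1,\dots,n\}$ of sizes $K$ and $N$, and put
\[
x=\mathbf 1_T,\qquad g=\frac{K}{K+N}\,\mathbf 1_{T\cup W}.
\]
Then
\[
\|g-x\|_2^2=\frac{KN^2+NK^2}{(K+N)^2}=\frac{KN}{K+N}=\|\rho x\|_2^2 ,
\]
so some orthogonal reflection $H$ of $\R^n$ maps $\rho x$ to $g-x$. The matrix $I+\rho H$ is symmetric with eigenvalues $1\pm\rho>0$. Let $A$ be its positive definite square root. Then $\delta_{NK+1}=\rho$ and $A'y=x+\rho Hx=g$. The entries of $g$ on $W$ have maximal magnitude, so the gOMP may select $T^1=W$.
\end{proof}

\begin{rem}
The vectors $x$ and $g$ are those of \cite{Mo,CG}, and the idea of prescribing $A'A$ and then factoring it appears in \cite{WZL}. The reflection saves the computation of a characteristic polynomial.

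Sharpness has the same meaning here as in the proof in \cite{CG}: an iteration can fail. For $N=1$ this rules out recovery in $K$ iterations, while for $N>1$ nothing is claimed about the later iterations. As in the example of \cite{CG}, the columns of $A$ are not normalized.
\end{rem}

\subsection{Noise case}

Now let $y=Ax+e$. As in \cite{CG}, the gOMP is said to recover the support if its final set $\Lambda^k$ contains $T$.

\begin{thm}\label{noise}
Let $A$ satisfy \eqref{cond}, and put $\theta=1-\sqrt{K/N+1}\;\delta>0$. Suppose that $\|e\|_2\leq\varepsilon$ and that $x$ is $K$-sparse with
\begin{equation}\label{mag}
|x_i|>\frac{2\varepsilon}{\theta}\qquad\text{for all } i\in T.
\end{equation}
Then the gOMP with tolerance $\varepsilon$ succeeds in every iteration that it performs, and it stops at some $k\leq K$ with $T\subseteq\Lambda^k$.
\end{thm}

\begin{proof}
Suppose again that the first $k$ iterations have succeeded and that $s=|T\setminus\Lambda^k|\geq1$. Then $k\leq K-1$ and \eqref{count} holds. The vector $h=x-x^k$ agrees with $x$ on $T\setminus\Lambda^k$, so \eqref{mag} gives
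\begin{equation}\label{big}
\theta\|h\|_2>2\sqrt s\,\varepsilon .
\end{equation}
Since $r^k=Ah+e$ and $\sqrt{1-\delta}\geq1-\delta\geq\theta$, it follows that $\|r^k\|_2\geq\theta\|h\|_2-\varepsilon>\varepsilon$. Thus iteration $k+1$ is performed. If it failed, Lemmas \ref{lem2} and \ref{lem1}, with $h-g=(h-A'Ah)-A'e$, would give
\[
\|h\|_2\leq\sqrt{s/N+1}\,\bigl(\delta\|h\|_2+\sqrt{1+\delta}\,\varepsilon\bigr)
\leq(1-\theta)\|h\|_2+2\sqrt s\,\varepsilon .
\]
Here the second step uses $s\leq K$, $s/N+1\leq2s$ and $1+\delta\leq2$. This contradicts \eqref{big}.

By induction, $T\subseteq\Lambda^k$ for some $k\leq K$. At that point $\|r^k\|_2\leq\|y-Ax\|_2\leq\varepsilon$, and the algorithm stops.
\end{proof}

\begin{rem}
The hypothesis of \cite[Theorem 3.5]{CG} is $|x_i|>2\sqrt K\,\varepsilon/\theta$, so Theorem \ref{noise} implies that result. I do not claim the better constant as new. For $N=1$ it is \cite[Theorem 1]{WZWTM}, and for general $N$ the success of each iteration under \eqref{mag} can be read from the estimates in \cite[Appendix B]{WZLT}.
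\end{rem}

\begin{rem}
The output determines $T$ exactly. Once $T\subseteq\Lambda^k$, the sum $e=r^k+A(\hat x-x)$ is orthogonal by \eqref{normal}. Hence $\theta\|\hat x-x\|_2\leq\|A(\hat x-x)\|_2\leq\varepsilon$, and \eqref{mag} yields $T=\{i:|\hat x_i|>\varepsilon/\theta\}$.
\end{rem}

\end{document}
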